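\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{frontmatter}

\title{How large Kronecker weights must be to bound the $p$-radius of switched
linear systems with few modes}
\author{Claude}
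\date{Autonomous unpublished manuscript}

\begin{abstract}
Ogura, Preciado and Jungers bound the $p$-radius of $N$ real $n\times n$
matrices from below by the spectral radius of an average that is weighted,
through Kronecker products, by $m\times m$ matrices. This paper studies how
accurate such bounds can be when $p$ is odd. For the contractive weights used in
their algorithm, applied to products of length~$q$, the best bound is within a
factor $n^{1/(2pq)}$ of the $p$-radius once $m\geq 2n$. No $m$ guarantees a
better factor if a Hadamard matrix of order~$n$ exists. For unrestricted
weights, put $\tau=(\ln N)/(p\varepsilon)$. The least $m$ that guarantees a
factor $e^{\varepsilon}$ lies between $n^{\tau/50}$ and $n^{\tau/3}$, provided
that $\tau$ and $(\ln n)/\max\{\tau,\varepsilon\}$ exceed a constant depending
on~$p$. Thus, for large~$n$, two modes require weights of size
$n^{\Theta(1/\varepsilon)}$ for each small~$\varepsilon$, and $n$ modes require
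size $n^{\Theta(\log n)}$ for any fixed factor. For $p=1$ and $N\leq n$,
estimates of the same form hold for the Markovian bounds.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\M=\{A_1,\dotsc,A_N\}$ be an indexed family of real $n\times n$ matrices.
For a word $w=i_1\dotsm i_k$ over $\{1,\dotsc,N\}$, write
$A_w=A_{i_k}\dotsm A_{i_1}$. The \emph{$p$-radius} of $\M$ is
\begin{equation*}
\rho_p(\M)=\lim_{k\to\infty}\Bigl(N^{-k}\sum_{\abs w=k}\norm{A_w}^p\Bigr)^{1/(pk)}.
\end{equation*}
It originates in the study of subdivision schemes and
wavelets~\cite{Jia,Wang,Protasov}. A linear system that switches independently
and uniformly among the modes $A_1,\dotsc,A_N$ is $p$th mean stable exactly when
$\rho_p(\M)<1$.

For even $p$ the $p$-radius is given by a formula, while for odd $p$ one has to
rely on bounds. Jungers and Protasov~\cite{JP} obtain converging bounds for
families with an invariant cone and, by a lifting, for all families when
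$p\geq2$. Morris gives converging lower bounds for all families, whose $k$th
term uses the products of length~$kn$~\cite{Morris1}, and a fast algorithm for
dominated families~\cite{Morris2}. To avoid enumerating long products, Ogura,
Preciado and Jungers~\cite{OPJ} attach to $\M$ a family of \emph{weights}
$\W=\{W_1,\dotsc,W_N\}\subset\R^{m\times m}$ and consider
\begin{equation*}
\lambda_\W(\M)=\rho\Bigl(\frac1N\sum_{i=1}^N W_i\otimes A_i\Bigr),
\qquad
\ell_m(\M)=\sup_{\rho_\infty(\W)\leq1}\lambda_\W(\M),
\end{equation*}
where $\rho$ is the spectral radius and $\rho_\infty$ is the joint spectral
radius. They prove that $\ell_m\leq\rho_1$, and they treat other integers~$p$
through the family $\M^{\otimes p}=\{A_i^{\otimes p}\}_{i=1}^N$. Their algorithm
searches the class $\mathfrak O_m$ of weights $W_i=D_iL_i$, where $D_i$ is a
diagonal contraction and $L_i$ is orthogonal. The best value in this class is
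denoted by $\ell_{\mathfrak O_m}$. They also introduce the bounds
$\ell_m^{(q)}(\M)=\ell_m(\M^q)^{1/q}$, where $\M^q=\{A_w\}_{\abs w=q}$, and a
Markovian version. They give no estimate of the gap to the $p$-radius. Weights
that are Hilbert space contractions also appear in the theory of spectral radii
over operator spaces~\cite{ShalitShamovich,SSS}, where the questions concern
joint similarity and invertibility of pencils.

In this paper we estimate the gap for every odd~$p$. We first find the
worst-case accuracy of the class $\mathfrak O_m$ for $m\geq 2n$, exactly when a
Hadamard matrix of order $n$ exists. It follows that a factor $e^\varepsilon$
can always be reached by tabulating a weight for each product of length about
$(\ln n)/(2p\varepsilon)$. Our main result is that, in the worst case, no choice
of weights does much better: their size must be at least a fixed power of the
size of this table. The result holds in a range of parameters that includes two
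modes with a small fixed~$\varepsilon$. It implies that weights of size
polynomial in $n$ and~$N$ do not guarantee any constant factor. All these
statements concern the best weights, and not the cost of finding them.

Section~\ref{sec:contractive} deals with contractive weights,
Section~\ref{sec:general} with unrestricted weights, and
Section~\ref{sec:markov} with the Markovian bounds. We write $\norm\cdot$ for
the Euclidean norm and the norm it induces, and $\norm\cdot_F$ for the Frobenius
norm. The symbol $\E$ denotes an average over independent and uniformly
distributed variables. The known facts that we use are collected below.

\begin{proposition}\label{prop:known}
Let $p$, $q$ and $m$ be positive integers.
\begin{enumerate}
\item $\rho_p(\M)^p=\rho_1(\M^{\otimes p})$, $\rho_p(\M^q)=\rho_p(\M)^q$, and
$\ell_m\leq\ell_{m+1}\leq\rho_1$ (see~\cite{OPJ}).

\item If $p$ is even, then $\rho_p(\M)^p=\rho(\E_i A_i^{\otimes p})$
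\cite{Protasov,Zhou}.

\item If $\rho_\infty(\W)<1$, then the matrices $W_i$ are all contractions for
some norm on $\R^m$ \cite{RotaStrang}.

\item Let $\nu$ be a norm on $\R^n$. After a change of basis, there are finitely
many vectors $u_j$ with $\norm{u_j}=1$ and numbers $c_j>0$ such that
$\sum_jc_ju_ju_j^\top=I$ and $u_j^\top x\leq\nu(x)\leq\norm x$ for all $x$ and
$j$ (John's theorem, see~\cite{Ball}).
\end{enumerate}
\end{proposition}

\section{Contractive weights}\label{sec:contractive}

By assertion~2 of Proposition~\ref{prop:known}, scalar weights are exact for
even~$p$. We therefore assume from now on that $p$ is an odd positive integer.
Our first result shows that weights of size~$n$ already give a guarantee,
although the matrices of $\M^{\otimes p}$ have size~$n^p$.

\begin{theorem}\label{thm:guarantee}
For every $\M$ there are $W_1,\dotsc,W_N\in\R^{n\times n}$ with
$\norm{W_i}\leq1$ and
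\begin{equation*}
\lambda_\W(\M^{\otimes p})\geq n^{-1/2}\rho_p(\M)^p .
\end{equation*}
\end{theorem}

\begin{proof}
We may assume that $\rho_p(\M)=1$. Let $X_k=A_w$, where $w$ is a random word of
length~$k$.

First let $p=1$. For $t>1$, the norm
$\nu_t(x)=\sum_{k\geq0}t^{-k}\E\norm{X_kx}$ satisfies
$\E_i\nu_t(A_ix)=t(\nu_t(x)-\norm x)$. Submultiplicativity gives
$\E\norm{X_k}\geq1$, so the maximum $\mu_t$ of $\nu_t$ on the unit sphere is at
least $n^{-1}\sum_kt^{-k}$. This tends to infinity as $t\downarrow1$. By the
Arzel\`a--Ascoli theorem, $\nu_t/\mu_t$ converges along a sequence
$t\downarrow1$ to a nonzero seminorm $\nu$, and
\begin{equation*}
\E_i\,\nu(A_ix)=\nu(x)\quad\text{for all }x.
\end{equation*}
The kernel of $\nu$ is invariant under every~$A_i$. Passing to the quotient
increases neither the dimension nor any $\lambda_\W$, and smaller weights can be
padded with zeros. Hence we may assume that $\nu$ is a norm, in the position of
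assertion~4 of Proposition~\ref{prop:known}. Since $\sum_jc_j=n$, the
Cauchy--Schwarz inequality shows that, for every $Y\in\R^{n\times n}$,
\begin{equation*}
\tr Y\leq\sum_jc_j\nu(Yu_j)
\leq\E_i\sum_jc_j\norm{A_iYu_j}
\leq\sqrt n\;\E_i\norm{A_iY}_F .
\end{equation*}
Now $\E_i\norm{A_iY}_F$ is the maximum of $\tr(ZY)$ over the compact convex set
of matrices $Z=\E_iV_iA_i$ with $\norm{V_i}_F\leq1$. By the separation theorem,
this set contains $n^{-1/2}I$. For the corresponding $V_i$, the map
$Y\mapsto\E_iV_iYA_i$ has the eigenvalue $n^{-1/2}$. The matrix of this map is
$\E_iV_i\otimes A_i^\top$, so the weights $W_i=V_i^\top$ are as required.

Next let $p\geq3$, and fix $t>1$. On positive semidefinite matrices define
\begin{equation*}
\Psi(S)=\Bigl(\sum_{k\geq0}t^{-k}\,\E\bigl[\tr(X_kSX_k^\top)^{p/2}\bigr]\Bigr)^{2/p}.
\end{equation*}
This function is continuous, convex and positively homogeneous. It satisfies
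$\Psi(S)\geq\tr S$ and $\E_i\Psi(A_iSA_i^\top)^{p/2}\leq t\,\Psi(S)^{p/2}$. Let
$S_0$ maximize the determinant on the compact convex set $\{\Psi\leq1\}$. Then
$S_0$ is positive definite. Differentiating $\ln\det$ along the segment from
$S_0$ to $S/\Psi(S)$ gives $\tr(S_0^{-1}S)\leq n\Psi(S)$. Therefore the matrices
$B_i=S_0^{-1/2}A_iS_0^{1/2}$ satisfy $\norm{B_i}^2\leq n\Psi(A_iS_0A_i^\top)$,
and so $\E_i\norm{B_i}^p\leq tn^{p/2}$.

Put $W_i=B_i/\norm{B_i}$ and $C_i=B_i/\norm{B_i}^{1/(p+1)}$, both being zero if
$B_i=0$. As $p+1$ is even,
\begin{equation*}
\lambda:=\lambda_\W(\M^{\otimes p})=\rho\bigl(\E_iC_i^{\otimes(p+1)}\bigr)
=\rho_{p+1}(C_1,\dotsc,C_N)^{p+1}.
\end{equation*}
For words of length $k$, H\"older's inequality yields
\begin{equation*}
\E_w\norm{B_w}^p\leq\bigl(\E_w\norm{C_w}^{p+1}\bigr)^{p/(p+1)}
\bigl(\E_i\norm{B_i}^p\bigr)^{k/(p+1)}.
\end{equation*}
Taking $k$th roots and letting $k\to\infty$, we find $1\leq\lambda^ptn^{p/2}$.
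The set of contractive weights is compact, so letting $t\downarrow1$ finishes
the proof.
\end{proof}

\begin{remark}
The norm $\nu$ is the extremal norm of Protasov~\cite{Protasov}. John's theorem
is used in a similar way for the joint spectral radius in~\cite{AndoShih,BNT}.
For $p\geq3$, the choice of $S_0$ follows Lewis~\cite{Lewis}, and the weights
are a normalized form of those behind Zhou's bound~\cite{Zhou,OPJ}.
\end{remark}

The next theorem applies this guarantee to the class $\mathfrak O_m$ and shows
that larger weights from this class do not improve it.

\begin{theorem}\label{thm:exact}
The following statements hold for all odd $p$ and all $q\geq1$.
\begin{enumerate}
\item For every $\M$ and every $m\geq2n$,
\begin{equation}\label{eq:exact}
\ell_{\mathfrak O_m}\bigl((\M^q)^{\otimes p}\bigr)^{1/(pq)}
\geq n^{-1/(2pq)}\rho_p(\M).
\end{equation}
\item Let $H$ be a Hadamard matrix of order $n$ with rows
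$h_1^\top,\dotsc,h_n^\top$, and let $\M=\{e_ih_i^\top\}_{i=1}^n$. Then
$\rho_p(\M)=1$, and the reverse of \eqref{eq:exact} holds for every $m\geq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W$ be an $n\times n$ contraction. The matrix
$[\,W\ \ (I-WW^\top)^{1/2}\ \ 0\,]$ of size $n\times m$ has orthonormal rows.
Complete it to an orthogonal matrix~$L$. Then $\diag(I_n,0)L$ is block
triangular with diagonal blocks $W$ and~$0$. Treating each weight in this way
gives an element of $\mathfrak O_m$ with the same $\lambda_\W$. The first claim
now follows from Theorem~\ref{thm:guarantee} applied to~$\M^q$.

For the second claim, note that $A_w=\pm e_{i_k}h_{i_1}^\top$ for
$w=i_1\dotsm i_k$. Hence $\rho_p(\M)=1$. Let $J$ have the columns
$e_i^{\otimes p}$, and let $J'$ have the rows $(h_i^{\otimes p})^\top$. Then
$A_w^{\otimes p}=\pm Je_{i_k}e_{i_1}^\top J'$, and $J'J=H$ because $p$ is odd.
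For contractive weights $\mathcal U=\{U(w)\}_{\abs w=q}$ we thus have
\begin{equation*}
\lambda_{\mathcal U}\bigl((\M^q)^{\otimes p}\bigr)=\rho\bigl(\Gamma(I\otimes H)\bigr),
\qquad
\Gamma=n^{-q}\sum_{\abs w=q}\pm U(w)\otimes e_{i_q}e_{i_1}^\top .
\end{equation*}
View $\Gamma$ as an $n\times n$ array of blocks. If $q=1$, it is block diagonal
with blocks of norm at most $1/n$. If $q\geq2$, all blocks have norm at most
$1/n^2$. In both cases $\norm\Gamma\leq1/n$, and the claim follows from
$\norm H=\sqrt n$.
\end{proof}

\begin{example}
Let
\begin{equation*}
A_1=1.4\begin{bmatrix}1&1\\0&0\end{bmatrix},\quad
A_2=1.4\begin{bmatrix}0&0\\1&-1\end{bmatrix}.
\end{equation*}
Then $\rho_1=1.4$, so the switched system is not first mean stable. However,
$\ell_{\mathfrak O_m}\leq1.4/\sqrt2<1$ for every~$m$. The weights $W_i=A_i/1.4$
are not contractions, but they have joint spectral radius one and give
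$\ell_2=\rho_1$.
\end{example}

\section{Unrestricted weights}\label{sec:general}

The example shows that unrestricted weights can be stronger than contractive
weights of any size. We measure their strength as follows.

\begin{definition}
For $n,N\geq2$ and $\varepsilon>0$, let $m_p(n,N,\varepsilon)$ be the least $m$
such that
\begin{equation*}
\ell_m(\M^{\otimes p})^{1/p}\geq e^{-\varepsilon}\rho_p(\M)
\end{equation*}
for every family $\M$ of $N$ real $n\times n$ matrices.
\end{definition}

The following theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
Let $p$ be odd, and put $\tau=(\ln N)/(p\varepsilon)$.
\begin{enumerate}
\item For all $n,N\geq2$ and $\varepsilon>0$, we have
$m_p(n,N,\varepsilon)\leq4\sqrt N\,n^{1+\tau/4}$.

\item There is a constant $C$, depending only on $p$, such that if
\begin{equation}\label{eq:range}
\tau\geq C\quad\text{and}\quad\ln n\geq C\max\{\tau,\varepsilon\},
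\end{equation}
then
\begin{equation*}
n^{\tau/50}<m_p(n,N,\varepsilon)\leq n^{\tau/3}.
\end{equation*}
\end{enumerate}
\end{theorem}

We record two special cases before turning to the proof.

\begin{corollary}\label{cor:cases}
Fix an odd $p$.
\begin{enumerate}
\item If $\varepsilon>0$ is small enough, then for all sufficiently large $n$,
\begin{equation*}
n^{1/(73p\varepsilon)}<m_p(n,2,\varepsilon)\leq n^{1/(4p\varepsilon)}.
\end{equation*}
\item For every fixed $\varepsilon>0$, however large,
$\ln m_p(n,n,\varepsilon)=\Theta(\ln^2n)$ as $n\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is the case $N=2$ of Theorem~\ref{thm:main}. The upper estimate
in the second claim follows from assertion~1 of the theorem. Appending zero
matrices to $\M$ multiplies $\ell_m(\M^{\otimes p})$ and $\rho_p(\M)^p$ by the
same factor, so $m_p$ is nondecreasing in~$N$. The lower estimate therefore
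follows from assertion~2 with $N=\lfloor n^\delta\rfloor$ and
$\delta=\min\{1,p\varepsilon/C\}$.
\end{proof}

The proof of Theorem~\ref{thm:main} rests on three propositions. The first one
converts weights for $\M^q$ into weights for~$\M$.

\begin{proposition}\label{prop:unroll}
If $N\geq2$ and $m'=4mN^{\lfloor q/2\rfloor}$, then
$\ell_m^{(q)}(\M)\leq\ell_{m'}(\M)$.
\end{proposition}

\begin{proof}
Let $\mathcal U=\{U(w)\}_{\abs w=q}$ be $m\times m$ weights with
$\rho_\infty(\mathcal U)\leq1$, and put $h=\lfloor q/2\rfloor$. For
$0\leq j\leq q$, let the $j$th layer be the space spanned by the vectors
$x\otimes e_u$, where $x\in\R^m$ and the word $u$ has length $j$ if $j\leq h$
and length $q-j$ otherwise. Identify layer $q$ with layer~$0$, which is~$\R^m$.
The direct sum of the layers has dimension at most~$m'$. Let $W_i$ map layer $j$
to layer $j+1$ by
\begin{align*}
x\otimes e_u&\mapsto x\otimes e_{ui}&&(j<h),\\
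x\otimes e_u&\mapsto\textstyle\sum_{\abs v=q-h-1}U(uiv)x\otimes e_v&&(j=h),\\
x\otimes e_{i'v}&\mapsto\delta_{ii'}\,x\otimes e_v&&(h<j<q).
\end{align*}
If $\abs w=q$, the product $W_w$ acts on layer $0$ as $U(w)$. On any layer, a
product of the $W_i$ is thus a product of the $U(w)$ with fewer than $q$ further
factors at each end. Hence $\rho_\infty(\W)\leq1$. Moreover,
$(\E_iW_i\otimes A_i)^q$ acts on the tensor product of layer $0$ with $\R^n$ as
$\E_wU(w)\otimes A_w$. Therefore
$\lambda_\W(\M)^q\geq\lambda_{\mathcal U}(\M^q)$.
\end{proof}

For the lower estimate we need a matrix of small rank that is nearly orthogonal
to every bounded matrix of much larger rank. Since its rows and columns will be
indexed by short words, the larger rank must be a fixed power of the number of
rows.

Let $\F$ be the field with $K=2^s$ elements, and let $G=\F^{b\times b}$. For
$z\in G$, let $\kappa(z)=K^{b-\rank z}$ be the number of vectors in the kernel
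of~$z$. If $\psi\colon\F\to\{\pm1\}$ is a nontrivial additive character, then
\begin{equation}\label{eq:kappa}
\kappa(z)=K^{-b}\sum_{u,v\in\F^b}\psi(u^\top zv).
\end{equation}
Because $p$ is odd, there is a unique real $c$ with $\E_z(\kappa(z)-c)^p=0$.
Define $f=\kappa-c$ and $\gamma=p^2+13p$.

\begin{proposition}\label{prop:correlation}
Let $d$ be an integer with $p\leq d\leq b$. If the real matrix
$F\colon G\times G\to[-1,1]$ has rank at most $K^{d^2}$, then
\begin{equation*}
\bigl\lvert\E_{x,y}F(x,y)f(x+y)^p\bigr\rvert\leq K^{-(b-d-\gamma)}\,\E\abs f^p .
\end{equation*}
\end{proposition}

\begin{proof}
The functions $\chi_\xi(z)=\psi(\tr(\xi^\top z))$, $\xi\in G$, are the
characters of~$G$. We write $\hat g(\xi)=\E_zg(z)\chi_\xi(z)$. We will use
twice that $\prod_{l\geq1}(1-K^{-l})>1/4$.

We begin by expanding $f^p$. Let $0\leq j\leq p$. The function $\kappa^j$ is the
sum, over all tuples $(v_1,\dotsc,v_j)$ of vectors in $\F^b$, of the indicator
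that $z$ vanishes on their span~$V$. The Fourier coefficient of this indicator
at $\xi$ is $K^{-b\dim V}$ if $V$ contains the rows of~$\xi$, and is zero
otherwise. Hence $\widehat{\kappa^j}(\xi)$ depends only on $r=\rank\xi$ and
vanishes for $r>j$. At most $K^{b(l-r)}$ subspaces of dimension $l$ contain the
rows of~$\xi$, and each is spanned by at most $K^{jl}$ tuples. Summing over
$l\leq j$, we obtain
\begin{equation}\label{eq:kappahat}
0\leq\widehat{\kappa^j}(\xi)\leq2K^{pj-br}.
\end{equation}
We have $\kappa\geq1$, with equality with probability greater than $1/4$. Thus
$c\geq1$, and comparing the positive and negative parts of $f^p$ gives
$(c-1)^p/4\leq\E\kappa^p\leq2K^{p^2}$. So $c\leq9K^p$. Since $\E f^p=0$, the
binomial theorem and \eqref{eq:kappahat} show that
\begin{equation}\label{eq:expansion}
f^p=\sum_{r=1}^p\phi_r\sum_{\rank\xi=r}\chi_\xi,
\qquad\abs{\phi_r}\leq2\cdot10^pK^{p^2-br}.
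\end{equation}
Also $\E\kappa=2-K^{-b}\geq3/2$, so that
$\E\abs f\geq\max\{3/2-c,(c-1)/4\}\geq1/10$. By Jensen's inequality,
\begin{equation}\label{eq:mass}
\E\abs f^p\geq10^{-p}.
\end{equation}

Next we associate a polynomial with~$F$. Let $\varphi(z)=\E_xF(x,x+z)$. Then
$\abs\varphi\leq1$ and
$\hat\varphi(\xi)=\E_{x,y}F(x,y)\chi_\xi(x)\chi_\xi(y)$. These numbers are the
diagonal entries of the matrix $F/\abs G$ in an orthonormal basis. That matrix
has Frobenius norm at most one, and hence trace norm at most $K^{d^2/2}$.
Putting $a_r=\sum_{\rank\xi=r}\hat\varphi(\xi)$ and $P(t)=\sum_{r=0}^ba_rt^r$,
we conclude that
\begin{equation}\label{eq:coefficients}
\sum_{r=0}^b\abs{a_r}\leq K^{d^2/2}.
\end{equation}
For random $u,v\in\F^b$ we have $\E\chi_\xi(uv^\top)=K^{-\rank\xi}$. Therefore,
for every $j\geq0$,
\begin{equation}\label{eq:values}
P(K^{-j})=\E\,\varphi(u_1v_1^\top+\dots+u_jv_j^\top)\in[-1,1].
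\end{equation}

Finally we recover $a_r$, for $1\leq r\leq p$, from the values
\eqref{eq:values}. Let
\begin{equation*}
R(t)=\prod_{0\leq l\leq d,\ l\neq r}\frac{t-K^{-l}}{K^{-r}-K^{-l}}
=\sum_{j=0}^dR_jt^j .
\end{equation*}
The $l$th denominator has modulus at least $K^{-r}$ if $l<r$, and equals
$K^{-r}(1-K^{r-l})$ if $l>r$. The product of the denominators thus has modulus
at least $K^{-rd}/4$. Since $\prod_{l\geq0}(1+K^{-l})\leq e^2$, it follows that
\begin{equation*}
\sum_j\abs{R_j}\leq30K^{rd},\qquad
\abs{R(t)}\leq4K^{rd+r-d(d+1)/2}\quad(0\leq t\leq K^{-d}).
\end{equation*}
Exchanging the order of summation gives
\begin{equation*}
\sum_{j=0}^dR_jP(K^{-j})=\sum_{l=0}^ba_lR(K^{-l})=a_r+\sum_{l>d}a_lR(K^{-l}).
\end{equation*}
By \eqref{eq:coefficients} and \eqref{eq:values}, we obtain
$\abs{a_r}\leq30K^{rd}+4K^{rd+r}\leq20K^{rd+p}$. Together with
\eqref{eq:expansion} and \eqref{eq:mass}, this yields
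\begin{equation*}
\bigl\lvert\E_{x,y}F(x,y)f(x+y)^p\bigr\rvert
=\Bigl\lvert\sum_{r=1}^p\phi_ra_r\Bigr\rvert
\leq40p\,100^pK^{p^2+p}K^{d-b}\,\E\abs f^p .
\end{equation*}
The proposition follows because $40p\,100^p\leq2^{12p}\leq K^{12p}$.
\end{proof}

\begin{remark}
The closest earlier results come from communication complexity. Sun and
Wang~\cite{SunWang} show, over prime fields, that deciding whether $x+y$ is
singular takes $\Omega(b^2\log\abs\F)$ bits. Sherstov and
Storozhenko~\cite{SherstovStorozhenko} treat all finite fields, all pairs of
ranks and exponentially small advantages, using a univariate dual object and the
trace norm. Proposition~\ref{prop:correlation} is an average-case estimate in
the same spirit, adapted to the unbounded function~$f^p$. Isolating one level of
a noise semigroup by a signed average is the device used in Pisier's
$K$-convexity estimate~\cite{Pisier}.
\end{remark}

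We now build a switched system that reads $x$ and $y$ from its switching signal
and multiplies its state by $f(x+y)$.

\begin{proposition}\label{prop:family}
Let $N\geq2$ and $p\leq d\leq b$. Put
\begin{equation*}
\beta=\lfloor\log_2N\rfloor,\qquad
k=\bigl\lceil(sb^2/\beta)^{1/2}\bigr\rceil,\qquad T=2k^2+3k+2 .
\end{equation*}
For every $n\geq TK^{2b}$ there is a family $\M$ of $N$ real $n\times n$
matrices such that $\rho_p(\M)>0$ and
\begin{equation*}
\ell_m(\M^{\otimes p})\leq K^{-(b-d-\gamma)/T}\rho_p(\M)^p
\quad\text{for all }m\leq K^{d^2}.
\end{equation*}
\end{proposition}

\begin{proof}
Consider the following pattern of length~$T$, in which exponents denote
repetition:
\begin{equation*}
\underbrace{1^{k+1}\,2\,(*^k\,2)^k}_{\text{first part}}\
\underbrace{(*^k\,2)^k}_{\text{second part}} .
\end{equation*}
Let $I_j$ be the set of letters allowed at position~$j$. It is $\{1\}$ or
$\{2\}$ as indicated, and it is $\{1,\dotsc,2^\beta\}$ at a star. We count
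positions modulo~$T$. The initial run of ones is the only set of $k+1$
cyclically consecutive positions that contains no~$2$. Consequently,
\begin{equation}\label{eq:sync}
\text{for each }\delta\not\equiv0\ (\mathrm{mod}\ T)\text{ there is }j
\text{ with }I_j\cap I_{j+\delta}=\emptyset .
\end{equation}

Call a word $w=i_1\dotsm i_T$ admissible if $i_j\in I_j$ for all~$j$, and let
$\pi>0$ be the proportion of admissible words. Write $w=w'w''$ according to the
two parts. Each part has $k^2$ stars, which carry $k^2\beta\geq sb^2$ bits, and
$G$ is a space of dimension $sb^2$ over~$\F_2$. Use the first $sb^2$ bits of
each part as coordinates in a basis of~$G$. This defines maps
$g_j\colon I_j\to G$, equal to zero away from the stars, such that the sums $x$
and $y$ of the $g_j(i_j)$ over the two parts are independent and uniform on $G$
when $w$ is a random admissible word.

For $z\in G$, let $D(z)$ be the diagonal matrix with the entries
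$\psi(u^\top zv)$, indexed by $(u,v)\in\F^b\times\F^b$. Let $\mathbf 1$ be the
vector of ones, and let $\alpha=K^{-b}\mathbf 1-ce_{(0,0)}$. Then
$D(z)D(z')=D(z+z')$, and $\alpha^\top D(z)\mathbf 1=f(z)$ by \eqref{eq:kappa}.
Let $E_0=E_T=\R$, and let $E_j=\R^{K^{2b}}$ for $0<j<T$. On
$E_0\oplus\dots\oplus E_{T-1}$, let $A_i$ map $E_{j-1}$ into $E_j$. This map is
zero if $i\notin I_j$. Otherwise it is
\begin{equation*}
\mathbf 1\quad(j=1),\qquad D(g_j(i))\quad(1<j<T),\qquad\alpha^\top\quad(j=T).
\end{equation*}
The dimension is at most $TK^{2b}$. Adding a zero diagonal block brings it
to~$n$ and changes neither $\rho_p(\M)$ nor $\ell_m(\M^{\otimes p})$, so we
ignore this block. For a word $w$ of length~$T$, the product $A_w$ acts on $E_0$
as multiplication by $f(x+y)$ if $w$ is admissible, and by zero otherwise. Hence
\begin{equation}\label{eq:radius}
\rho_p(\M)^{pT}\geq\pi\,\E\abs f^p>0 .
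\end{equation}

Let $\W$ be weights of size $m\leq K^{d^2}$. By homogeneity it is enough to
treat the case $\rho_\infty(\W)<1$, in which the $W_i$ are contractions for some
norm~$\nu$. The matrix $\Lambda=\E_iW_i\otimes A_i^{\otimes p}$ acts on the
direct sum of the spaces
\begin{equation*}
\R^m\otimes E_{j_1}\otimes\dots\otimes E_{j_p}
\end{equation*}
and increases each index by one modulo~$T$. Thus $\Lambda^T$ preserves each
summand. If two of the indices differ, then by \eqref{eq:sync} every product of
length $T$ annihilates one of the two corresponding spaces, and $\Lambda^T$
vanishes on the summand. On the $T$ summands with equal indices, the
restrictions of $\Lambda^T$ are cyclic rearrangements of one product, so they
have the same spectral radius. Taking all indices equal to zero, we find
\begin{equation}\label{eq:monodromy}
\lambda_\W(\M^{\otimes p})^T=\pi\,\rho(Z),\qquad
Z=\E\bigl[f(x+y)^p\,W_{w''}W_{w'}\bigr],
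\end{equation}
where the average is over admissible words.

Let $W'(x)$ be the conditional mean of $W_{w'}$ given~$x$, and define $W''(y)$
likewise. These matrices are contractions for~$\nu$, and
$Z=\E_{x,y}f(x+y)^pW''(y)W'(x)$. Take a vector $\zeta$ with $\nu(\zeta)\leq1$
and a vector $\eta$ of dual norm at most one. The matrix
$F(x,y)=\eta^\top W''(y)W'(x)\zeta$ has entries in $[-1,1]$ and rank at
most~$m$. Proposition~\ref{prop:correlation} therefore bounds
$\abs{\eta^\top Z\zeta}$ by $K^{-(b-d-\gamma)}\E\abs f^p$. The same bound then
holds for the operator norm of $Z$ induced by~$\nu$, and hence for $\rho(Z)$.
Comparing \eqref{eq:monodromy} with \eqref{eq:radius} completes the proof.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q=\lceil(\ln n)/(2p\varepsilon)\rceil$. Theorem~\ref{thm:guarantee},
applied to $\M^q$, gives
\begin{equation*}
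\ell_n^{(q)}(\M^{\otimes p})\geq n^{-1/(2q)}\rho_p(\M)^p
\geq e^{-p\varepsilon}\rho_p(\M)^p .
\end{equation*}
By Proposition~\ref{prop:unroll}, we get
$m_p(n,N,\varepsilon)\leq4nN^{q/2}\leq4\sqrt N\,n^{1+\tau/4}$, which is the
first claim. Under \eqref{eq:range} we have
$\sqrt N=e^{p\varepsilon\tau/2}\leq n^{p\tau/(2C)}$ and, for large~$C$, also
$4n\leq n^{2\tau/C}$. This proves the upper estimate in the second claim.

For the lower estimate we apply Proposition~\ref{prop:family} with
\begin{equation*}
a=\lfloor\tau/30\rfloor,\qquad b=3a,\qquad d=2a,\qquad
s=\Bigl\lfloor\frac{0.95\log_2n}{6a}\Bigr\rfloor .
\end{equation*}
Below, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly
under \eqref{eq:range}, and $C$ is taken large. Both $a$ and $s$ tend to
infinity, so $d\geq p$ and the rounding changes $a$ and $s$ only by factors
$1-o(1)$. In particular, $sb^2\geq(\tau/22)\log_2n$. Since
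$\beta\leq p\varepsilon\tau/\ln2$, we get
\begin{equation*}
\frac{sb^2}{\beta}\geq\frac{\ln n}{22p\varepsilon}\geq\frac{C}{22p},
\qquad\text{and hence}\qquad T=(2+o(1))\frac{sb^2}{\beta}.
\end{equation*}
Thus $T=O(\ln^2n)$. As $K^{2b}\leq n^{0.95}$ and $\ln n\geq C^2$, the condition
$n\geq TK^{2b}$ holds. The sizes covered by the proposition include all
$m\leq n^{\tau/50}$, because
\begin{equation*}
\log_2K^{d^2}=4a^2s=(0.95-o(1))\frac{\tau}{45}\log_2n\geq\frac{\tau}{50}\log_2n .
\end{equation*}
Finally, $\log_2N\leq1.6\beta$ for all $N\geq2$, and therefore
\begin{equation*}
\frac{(b-d-\gamma)\ln K}{T}=(1-o(1))\frac{\beta\ln2}{18a}
\geq(1-o(1))\frac{30}{28.8}\,\frac{\ln N}{\tau}>p\varepsilon .
\end{equation*}
So the family of Proposition~\ref{prop:family} satisfies
$\ell_m(\M^{\otimes p})^{1/p}<e^{-\varepsilon}\rho_p(\M)$ for every
$m\leq n^{\tau/50}$.
\end{proof}

\begin{remark}
Passing to products does not avoid the lower estimate. By
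Proposition~\ref{prop:unroll}, on the family just constructed the bound
$\ell_m^{(q)}(\M^{\otimes p})^{1/p}$ can reach $e^{-\varepsilon}\rho_p(\M)$ only
if $4mN^{q/2}>n^{\tau/50}$.
\end{remark}

\begin{remark}
The matrices of Proposition~\ref{prop:family} are singular, but this is not
essential. By assertions 3 and~4 of Proposition~\ref{prop:known}, weights with
$\rho_\infty(\W)\leq1$ are jointly similar to weights of norm at most
$2\sqrt m$. The spectral radius is uniformly continuous on bounded sets, so
$\ell_m$ is continuous in~$\M$. The $p$-radius is continuous as
well~\cite{Morris1}. Hence the strict inequality at the end of the proof holds
on an open set of families, and in particular for some families of invertible
rational matrices.
\end{remark}

\section{The Markovian case}\label{sec:markov}

In this section $p=1$, and the modes follow a Markov chain with transition
matrix $Q=(q_{ij})$. It is shown in~\cite[Section~3]{OPJ} that the Markovian
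$1$-radius $\rho_1(\M,Q)$ equals $\rho_1(\bar\M)$, where
\begin{equation*}
\bar\M=\{N^2q_{ij}\,A_i\otimes e_je_i^\top\}_{1\leq i,j\leq N},
\end{equation*}
and that it equals $\rho_1(\M)$ when all $q_{ij}=1/N$. The Markovian lower bound
$\ell_m(\M,Q)$ of that paper uses one weight $W_{ij}$ for each transition, and
it equals $\ell_m(\bar\M)$. Let $\bar m(n,N,\varepsilon)$ be the least $m$ such
that $\ell_m(\M,Q)\geq e^{-\varepsilon}\rho_1(\M,Q)$ for all $\M$ and~$Q$.

\begin{theorem}
For all $n,N\geq2$ and $\varepsilon>0$,
\begin{equation}\label{eq:markov}
N^{-1}m_1(n,N,\varepsilon)\leq\bar m(n,N,\varepsilon)\leq m_1(nN,N^2,\varepsilon).
\end{equation}
In particular, if $N\leq n$ and $\tau=(\ln N)/\varepsilon$ satisfies
\eqref{eq:range}, then
\begin{equation*}
n^{\tau/50-1}<\bar m(n,N,\varepsilon)\leq4n^{\tau+3}.
\end{equation*}
\end{theorem}

\begin{proof}
The family $\bar\M$ consists of $N^2$ matrices of size $nN$, which gives the
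second inequality in \eqref{eq:markov}. For the first, let all $q_{ij}=1/N$.
Given $m\times m$ weights $\bar\W=\{W_{ij}\}$ with $\rho_\infty(\bar\W)\leq1$,
put $V_i=\sum_je_je_i^\top\otimes W_{ij}$. Then
\begin{equation*}
V_{i_k}\dotsm V_{i_1}=\sum_je_je_{i_1}^\top\otimes
W_{i_kj}W_{i_{k-1}i_k}\dotsm W_{i_1i_2},
\end{equation*}
so the family $\mathcal V=\{V_i\}$ has joint spectral radius at most one. A
permutation of the Kronecker factors shows that
$\lambda_{\mathcal V}(\M)=\lambda_{\bar\W}(\bar\M)$. Hence
$\ell_m(\M,Q)\leq\ell_{mN}(\M)$, and \eqref{eq:markov} follows. The last claim
is obtained by inserting the estimates of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

For odd $p$, contractive Kronecker weights on products of length $q$ approximate
the $p$-radius within a factor $n^{1/(2pq)}$, and Hadamard families attain this
factor. With unrestricted weights, the size needed for a factor $e^\varepsilon$
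is $n^{\Theta((\ln N)/(p\varepsilon))}$ in the range \eqref{eq:range}. We have
not determined the constant in the exponent, which lies between $1/50$ and
$1/3$. Our upper and lower estimates also do not match when
$(\ln N)/\varepsilon$ is much larger than $\ln n$.

\end{document}
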